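# On multi-directional search without the angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorems of Gómez and Gómez for multidirectional search require every search variety to contain a direction at a uniformly acute angle with the negative gradient. Powell's example shows that this condition cannot simply be deleted. We prove that it can be deleted for almost every fixed choice of directions, when the objective $f$ has a locally Lipschitz gradient in $\mathbb R^n$. For each such $f$ and almost every finite family of subspaces of total dimension at least $n$, every bounded sequence generated by cyclic exact search has a stationary accumulation point, and its least gradient norm decays at a polynomial rate. This holds for all starting points and all choices among minimizers. If the stationary set has covering dimension less than $(n-p)/2$, where $p<n$ is the largest search dimension, all accumulation points are stationary. If that set is countable, the sequence converges. With more directions, the results extend to Wolfe–Powell search.

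## 1 Introduction

The problem studied here is

$$\min\ \{f(x): x\in\mathbb R^n\},\qquad n\ge 2. \tag{1}$$

Throughout, $f$ is differentiable and its gradient $g=\nabla f$ is locally Lipschitz. We write $\Gamma=\{x: g(x)=0\}$. As in [4], an algorithm is *globally convergent* if the accumulation points of its bounded sequences lie in $\Gamma$.

Gómez and Gómez [4] replace (1) by a sequence of searches in linear varieties $x+V$ of small dimension. They obtain global convergence for $C^1$ objectives, with exact or Wolfe–Powell search, from boundedness and rank conditions together with the *angle condition*

$$\exists\, d\in V,\ d\neq0:\quad g(x)\cdot d\le-\rho\,\|g(x)\|\,\|d\|, \tag{2}$$

where $\rho>0$ is fixed. As in the line search theory of Wolfe [14] and Zoutendijk [16], (2) is the essential hypothesis. It ties each variety to the full current gradient, and so it excludes the simplest scheme for large problems, in which the directions are chosen once.

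We call that scheme *Descent algorithm with exact search in a fixed family of linear varieties*, or process (Fp):

1. Choose $m\ge2$, integers $1\le p_j\le n-1$, and a family $D=(D_1,\dots,D_m)$ of $n\times p_j$ matrices. Let $V_j$ be the range of $D_j$. Choose $x_0$ and put $k=1$.
2. Let $j(k)\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$.
3. Let $x_k$ be any minimizer of $f$ on $x_{k-1}+V_{j(k)}$.
4. Increase $k$ by one and go to step 2.

Powell [10] gave a function on $\mathbb R^3$, with Lipschitz gradient, for which this process along the coordinate axes stays bounded while the gradient stays away from zero; see also [15, §3.1]. The known convergence theorems therefore restrict the problem. Bazaraa, Shetty and Goode [2] assume a unique minimum on each line. The strongest results we know for the unmodified process are those of Grippo and Sciandrone [6] and Tseng [13]. They need $m=2$, or a generalized convexity property, or uniqueness of the minimizers in $m-2$ blocks. Other work changes the process, by using surrogate or regularized subproblems or greedy selection [1, 11], or by drawing new directions at each iteration so that (2) holds with a given probability [5].

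We keep the process and the objective unchanged. We show that, for each $f$, Powell's phenomenon is confined to a set of families $D$ of Lebesgue measure zero. The only requirement on the dimensions is $p_1+\dots+p_m\ge n$, which is necessary already for $f(x)=\|x\|^2$. One good family serves all bounded sequences from all starting points. Global convergence in the full sense of [4] follows when $\Gamma$ has dimension less than $(n-\max_j p_j)/2$, and an example shows that some hypothesis on $\Gamma$ is needed for this. In comparison with [4], the price of removing (2) is the exceptional null set and the local Lipschitz continuity of $g$.

Section 2 contains the two convergence theorems. Section 3 deals with inexact search, variable order and Hilbert spaces, and section 4 with applications.

## 2 Basic Convergence Theory

### 2.1 Global convergence theorems

Let $P_V$ be the orthogonal projector onto $V$, and put $P_j=P_{V_j}$. The next definition lets us treat exact and inexact search together.

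**Definition 1** *A run is a sequence with $x_k-x_{k-1}\in V_{j(k)}$, where each sweep $(j(lm+1),\dots,j(lm+m))$, $l\ge0$, is a permutation of $1,\dots,m$. It is cyclic if $j(k)\equiv k \pmod m$. It is one-sided if, for some $c>0$ and all $k$,*

$$f(x_{k-1})-f(x_k)\ge c\,\|P_{j(k)}\,g(x_{k-1})\|^2, \tag{3}$$

*and two-sided if in addition*

$$f(x_{k-1})-f(x_k)\ge c\,\|P_{j(k)}\,g(x_k)\|^2. \tag{4}$$

**Proposition 1** *A bounded run with exact search is two-sided.*

**Proof** Let $\|x_k\|\le R$, and let $L>0$ bound both $\|g\|$ and the Lipschitz constant of $g$ on the ball of radius $R+1$. Comparing $x_k$ with $x_{k-1}-P_{j(k)}g(x_{k-1})/L$ gives (3) with $c=1/(2L)$. Since $P_{j(k)}g(x_k)=0$, (4) holds too. □

We consider three cases. Bounded sequences of (Fp) with $\sum p_j\ge n$ belong to the first.

- **(I)** The run is two-sided and cyclic, and $\sum_j p_j\ge n$.
- **(II)** The run is two-sided, and $\sum_j p_j\ge n+1$.
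- **(III)** The run is one-sided, and $m+\min_j p_j\ge n+2$.

**Theorem 1** *There is $\gamma=\gamma(n,m)>0$ with the following property. Let $f$ have a locally Lipschitz gradient. For almost every $D$, every bounded run in case (I), (II) or (III) satisfies*

$$\min_{0\le i\le m^2}\|g(x_{k+i})\|\le C\,\big(f(x_k)-f(x_{k+m^2})\big)^{\gamma}\qquad\text{for all }k\ge0, \tag{5}$$

*where $C$ depends only on $f$, $D$, $c$ and a bound for $\|x_k\|$. Consequently $\min_{k\le K}\|g(x_k)\|=O(K^{-\gamma})$, and the run has an accumulation point in $\Gamma$.*

The exceptional set depends on $f$ but not on the run. By Powell's example it may be nonempty.

**Definition 2** *We write $\dim\Gamma<t$ if $\Gamma$ is a countable union of sets each of which, for some $0\le s<t$, can be covered by $O(\delta^{-s})$ balls of radius $\delta$ as $\delta\to0$.*

This is the sense of "covering dimension" in this paper. The condition holds for countable unions of $C^1$ submanifolds of dimension less than $t$, and for countable sets whenever $t>0$.

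**Theorem 2** *Let $f$ have a locally Lipschitz gradient, put $\bar p=\max_j p_j$, and suppose $\dim\Gamma<(n-\bar p)/2$. For almost every $D$, every bounded cyclic run in case (I) or (III) satisfies*

$$g(x_k)\to0,\qquad x_{k+1}-x_k\to0 .$$

*In particular all its accumulation points are stationary. If $\Gamma$ is countable, the run converges.*

We prove both theorems by choosing $D$ at random, rounding a sweep to a net, and bounding the expected number of rounded sweeps that make little progress. Such covering arguments are familiar from embedding theory [12]. The fact that the gradient is nearly orthogonal to both the preceding and the following variety is the basis of [6, 13]. The main difficulty here is that the level surfaces of $f$ may have flat parts, which a perturbation of $D$ does not remove.

### 2.2 One search in a random linear variety

Give the entries of $D$ independent standard Gaussian laws. This measure has the same null sets as Lebesgue measure. Under it the $V_j$ are independent, and $V_j$ is uniformly distributed among the subspaces of dimension $p_j$. We write $\mathbb P$ for probability, or outer probability where necessary.

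**Lemma 1** *Let $V$ be a uniform subspace of dimension $p$, $1\le p\le n-1$. Let $E$ be a fixed subspace of dimension $r\in\{0,1,2\}$, let $u$ be a fixed unit vector, and let $t>0$. Denote by $\mathcal O$ the event that $\|P_Ve\|\le t\|e\|$ for all $e\in E$. Then, with $C=C(n)$,*

$$\mathbb P(\mathcal O)\le Ct^{rp},\qquad \mathbb P\big(\mathcal O,\ \operatorname{dist}(u,V)\le t\big)\le Ct^{\,n-p+r(p-1)}. \tag{6}$$

**Proof** We may assume that $t$ is smaller than a constant depending on $n$. Choose a minor of largest modulus in a basis matrix of $V$. By Cramer's rule, after one of finitely many permutations of the coordinates,

$$V=\{(\xi,Z\xi):\xi\in\mathbb R^p\},$$

where the entries of the $(n-p)\times p$ matrix $Z$ lie in $[-1,1]$. The uniform law has a bounded density on this cube, so it is enough to bound the Lebesgue measure of the admissible $Z$.

Split vectors accordingly as $e=(e',e'')$. The two conditions imply, respectively,

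$$\|e'+Z^{\mathrm T}e''\|\le Ct\|e\|\quad(e\in E),\qquad \|u''-Zu'\|\le Ct .$$

If some $Z$ in the cube satisfies the first inequality, then $\|e''\|\ge\|e\|/C$ on $E$, and $E''=\{e'':e\in E\}$ has dimension $r$. Take an orthonormal basis of $\mathbb R^{n-p}$ that begins with a basis of $E''$. In it, the $rp$ entries of the first $r$ rows of $Z$ are confined to intervals of length $O(t)$. This gives the first bound.

If some $Z$ in the cube satisfies the second inequality, then $\|u'\|\ge1/C$. Take an orthonormal basis of $\mathbb R^p$ that begins with $u'/\|u'\|$. Now the first column of $Z$ is confined in the same way. This makes $rp+(n-p)-r$ confined entries, and the others are bounded. □

For an integer $R\ge 1$, the function $f(Rx)/M_R$, with $M_R$ large, satisfies

$$\|g(x)\|\le1,\qquad\|g(x)-g(y)\|\le\|x-y\|\qquad(x,y\in B), \tag{7}$$

where $B$ is the closed unit ball. This rescaling preserves the subspaces and changes only the constant $c$ in (3) and (4). There are countably many $R$, so in proving both theorems we may assume (7) and consider only points of $B$.

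Where $g\ne0$, put

$$\nu(x)=\frac{g(x)}{\|g(x)\|},\qquad N(x)=\nu(x)\nu(x)^{\mathrm T},\qquad\theta(x,y)=\|N(x)-N(y)\|,$$

with the operator norm. Thus $\theta$ is the sine of the angle between the two gradient lines. It obeys the triangle inequality, and

$$\|P_V\nu(y)\|\le\|P_V\nu(x)\|+\theta(x,y). \tag{8}$$

We use two scales $\sigma,\delta$ and two derived numbers:

$$0<\sigma\le\tfrac12,\qquad0<\delta\le\sigma^2/20,\qquad\eta=9\delta/\sigma,\qquad\kappa=1/(2m).$$

The notation $X\preceq Y$ means $X\le\sigma^{-b}Y$ for an integer $b\ge0$ depending only on $n$ and $m$. It absorbs constants depending on $n$ and $m$. For example, $\eta\preceq\delta$.

Let $\Lambda$ be a maximal subset of $B$ with mutual distances at least $\delta$. A ball of radius $t$ contains at most $(1+2t/\delta)^n$ of its points, so $\#\Lambda\preceq\delta^{-n}$. For each $u\in B$ fix a *rounding* $\hat u\in\Lambda$ with $\|u-\hat u\|\le\delta$. Put

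$$\Lambda^*=\{x\in\Lambda:\|g(x)\|\ge\sigma/2\}.$$

If $\|g(u)\|\ge\sigma$, then (7) gives

$$\hat u\in\Lambda^*,\qquad\theta(u,\hat u)\le\delta/\sigma,\qquad\|P_Vg(u)\|\le\delta\ \Rightarrow\ \|P_V\nu(\hat u)\|\le4\delta/\sigma. \tag{9}$$

We shall apply Lemma 1 to net points with $t=4\eta/\sigma\preceq\delta$, by means of two observations. If $\|y-x\|\ge\sigma/2$ and $\operatorname{dist}(y-x,V)\le\eta$, the unit vector along $y-x$ is within $t$ of $V$. If $\theta(x,y)\ge\sigma/2$ and $\|P_V\nu(x)\|,\|P_V\nu(y)\|\le\eta$, then $\mathcal O$ holds for the plane spanned by $\nu(x)$ and $\nu(y)$.

**Lemma 2** *(a) For $x\in B$, the number of $y\in\Lambda^*$ with $|f(y)-f(x)|\le\eta$ is $\preceq\delta^{1-n}$.*

*(b) For $x\in\Lambda^*$, the number of $y\in\Lambda^*$ with $\theta(x,y)\ge\sigma/2$ and*

$$|f(y)-f(x)|\le\eta,\qquad|\nu(x)\cdot(y-x)|\le\eta \tag{10}$$

*is $\preceq\delta^{2-n}$.*

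**Proof** Divide $B$ into $\preceq1$ convex pieces of diameter at most $\sigma^2/8$. It suffices to count in one piece, containing a point $y^0$ of the set in question.

For (b), take orthonormal coordinates with first axis $\nu(x)$ and with $\partial_2f(y^0)=\|g(y^0)\|\,\theta(x,y^0)\ge\sigma^2/4$. Then $\partial_2f\ge\sigma^2/8$ on the piece. Let $\pi$ delete the first two coordinates. Two points $y,y'$ being counted satisfy $|y_1-y_1'|\le2\eta$ and $|f(y)-f(y')|\le2\eta$. The mean value theorem and (7) give

$$\tfrac{\sigma^2}{8}\,|y_2-y_2'|\le4\eta+\|\pi(y-y')\|.$$

Divide $\pi(B)$ into $\preceq\delta^{2-n}$ cells of diameter at most $\delta$. The points over one cell have mutual distances $\preceq\delta$, so their number is $\preceq1$.

For (a), take $\nu(y^0)$ as first axis and let $\pi$ delete the first coordinate only. Then $\partial_1f\ge\sigma/4$ on the piece, so $\frac\sigma4|y_1-y_1'|\le2\eta+\|\pi(y-y')\|$. The same count applies, with $\preceq\delta^{1-n}$ cells. □

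**Definition 3** *A pair $(u,v)\in B^2$ is a $(\delta,\sigma)$-link for the subspaces $(V,W)$ if*

$$v-u\in V,\qquad\|g(u)\|,\|g(v)\|\ge\sigma,\qquad|f(u)-f(v)|,\ \|P_Vg(u)\|,\ \|P_Wg(v)\|\le\delta .$$

*It is two-sided if also $\|P_Vg(v)\|\le\delta$. It is separated if neither $\|u-v\|$ nor $\theta(u,v)$ lies in the interval $(\delta,\sigma)$.*

**Lemma 3** *Let $V,W$ be independent uniform subspaces of dimensions $p,p'\in\{1,\dots,n-1\}$. Put $\omega=p$ if only two-sided links are considered, and $\omega=1$ otherwise. There are an event $\mathcal E$, and events $\mathcal A(x,y)$, $x,y\in\Lambda^*$, the latter depending on $V$ alone, such that*

$$\mathbb P(\mathcal E)\preceq\delta^\kappa,\qquad\sum_{y\in\Lambda^*}\mathbb P(\mathcal A(x,y))\preceq\delta^{\omega-\kappa}\quad\text{for every }x\in\Lambda^*. \tag{11}$$

*Outside $\mathcal E$, the event $\mathcal A(\hat u,\hat v)$ occurs for every separated $(\delta,\sigma)$-link $(u,v)$ of the kind considered.*

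**Proof** Let $(u,v)$ be such a link, and put $x=\hat u$, $y=\hat v$. By (9),

$$\|P_V\nu(x)\|\le\eta,\quad\operatorname{dist}(y-x,V)\le\eta,\quad\text{and, in the two-sided case, }\ \|P_V\nu(y)\|\le\eta. \tag{12}$$

Also $\|P_W\nu(y)\|\le\eta$. The pair $(x,y)$ satisfies (10), because $|f(y)-f(x)|\le3\delta$ and $|\nu(x)\cdot(y-x)|\le8\delta/\sigma+2\delta$. By separation and (9), it is of exactly one of three types:

- *short:* $\|y-x\|\le3\delta$;
- *transversal:* $\|y-x\|\ge\sigma/2$ and $\theta(x,y)\ge\sigma/2$;
- *flat:* $\|y-x\|\ge\sigma/2$ and $\theta(x,y)\le\eta$.

Lemma 2 gives no adequate bound for flat pairs. We use instead the fact that few hyperplanes can be nearly tangent to a level surface at many points. This is a discrete form of the idea behind Eilenberg's inequality [3, 2.10.25]. On $\Lambda^*$ consider the pseudometric

$$\varrho(x,y)=|f(x)-f(y)|+\theta(x,y)+\|N(x)x-N(y)y\| .$$

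A flat pair satisfying (10) has $\varrho(x,y)\le4\eta$. Call $x$ *crowded* if more than

$$M=\delta^{\,p+1-n-\kappa}$$

points $y\in\Lambda^*$ satisfy $\varrho(x,y)\le4\eta$. This notion does not depend on $V$ or $W$.

Let $T$ be a maximal set of crowded points with mutual $\varrho$-distances greater than $8\eta$. Their $\varrho$-balls of radius $4\eta$ are disjoint, so $\#T\le\#\Lambda/M\preceq\delta^{\kappa-p-1}$. Let $\mathcal E$ be the event that some $z\in T$ satisfies both $\|P_V\nu(z)\|\le10\eta$ and $\|P_W\nu(z)\|\le10\eta$. By independence and Lemma 1,

$$\mathbb P(\mathcal E)\preceq\delta^{\kappa-p-1}\,\delta^{p+p'}\le\delta^\kappa .$$

Suppose the rounded link $(x,y)$ is flat and $x$ is crowded. Then some $z\in T$ has $\theta(z,x)\le8\eta$ and $\theta(z,y)\le9\eta$, and (8) shows that $\mathcal E$ occurs.

Now let $x,y\in\Lambda^*$ be arbitrary. Define $\mathcal A(x,y)$ as the event (12) if the pair satisfies (10) and is short, or transversal, or flat with $x$ not crowded. Otherwise let $\mathcal A(x,y)$ be empty. The last assertion of the lemma then holds. For fixed $x$, Lemmas 1 and 2 give the following bounds, in the sense of $\preceq$.

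| Type | Number of $y$ | Probability of (12) | Product |
|---|---|---|---|
| short | $1$ | $\delta^{p}$ | $\delta^{p}$ |
| transversal | $\delta^{2-n}$ | $\delta^{n-1}$ | $\delta$ |
| transversal, two-sided case | $\delta^{2-n}$ | $\delta^{n+p-2}$ | $\delta^{p}$ |
| flat, $x$ not crowded | $M$ | $\delta^{n-1}$ | $\delta^{p-\kappa}$ |

Adding the three relevant rows proves (11). □

### 2.3 Descent methods in a family of linear varieties

**Definition 4** *A $(\delta,\sigma)$-chain for $(V_1,\dots,V_m)$ is a sequence $z_0,\dots,z_{m-1}$ in which $(z_{j-1},z_j)$ is a $(\delta,\sigma)$-link for $(V_j,V_{j+1})$, $1\le j\le m-1$. It is two-sided, or separated, if all its links are. It is closed if it is two-sided and*

$$\|P_mg(z_0)\|\le\delta,\qquad\theta(z_0,z_{m-1})\ge\sigma .$$

*To general, two-sided and closed chains we assign, respectively, the weights*

$$w=m-1+p_m,\qquad w=\sum_jp_j,\qquad w=\sum_jp_j+p_m .$$

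**Lemma 4** *There is $a=a(n,m)\ge8$ such that, for each kind of chain of weight $w\ge n+1$ and each $\varepsilon\in(0,\frac12]$, the probability that an $(\varepsilon^a,\varepsilon)$-chain of that kind exists is at most $\varepsilon$.*

**Proof** Consider first separated $(\delta,\sigma)$-chains. Let $\mathcal E_j,\mathcal A_j,\omega_j$ be given by Lemma 3 for $(V_j,V_{j+1})$. Outside $\bigcup_j\mathcal E_j$, the roundings $y_j=\hat z_j$ of a chain make all the events $\mathcal A_j(y_{j-1},y_j)$ occur.

The roundings also satisfy $\|P_m\nu(y_{m-1})\|\le\eta$. For fixed net points this is an event on $V_m$ of probability $\preceq\delta^{p_m}$. For a closed chain we have moreover $\|P_m\nu(y_0)\|\le\eta$ and $\theta(y_0,y_{m-1})\ge\sigma/2$, and the probability is $\preceq\delta^{2p_m}$.

For fixed $y_0,\dots,y_{m-1}$ these $m$ events concern different subspaces, so they are independent. Sum the product of their probabilities over $y_{m-1}$, then over $y_{m-2}$, and so on down to $y_0$. By (11), the probability that a separated chain exists is

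$$\preceq\ \delta^\kappa+\delta^{-n}\,\delta^{\,w-(m-1)\kappa}\ \preceq\ \delta^\kappa .$$

Thus it is at most $\sigma^{-b}\delta^\kappa$ for some $b=b(n,m)$.

To remove the separation, put

$$h=2m(b+2),\qquad a=h^{2m-1},\qquad\sigma_i=\varepsilon^{h^i}\quad(0\le i\le2m-1).$$

Since $h\ge8$, we have $\sigma_{i+1}\le\sigma_i^2/20$. An $(\varepsilon^a,\varepsilon)$-chain determines $2m-2$ numbers $\|z_j-z_{j-1}\|$ and $\theta(z_{j-1},z_j)$. One of the $2m-1$ disjoint intervals $(\sigma_{i+1},\sigma_i)$ contains none of them. For that $i$ the chain is a separated $(\sigma_{i+1},\sigma_i)$-chain of the same kind. The required probability is therefore at most

$$\sum_i\sigma_i^{-b}\sigma_{i+1}^\kappa=\sum_i\sigma_i^2\le\frac{\varepsilon^2}{1-\varepsilon}\le\varepsilon.\qquad\square$$

**Proof of Theorem 1** Apply Lemma 4 with $\varepsilon=2^{-l}$, $l\ge1$, to each of the $m!$ orderings of the subspaces. By the Borel–Cantelli lemma, for almost every $D$ there is $\varepsilon_0\in(0,\frac12]$ with the following property:

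$(*)$ For $\varepsilon=2^{-l}\le\varepsilon_0$, no ordering admits an $(\varepsilon^a,\varepsilon)$-chain of weight at least $n+1$.

In case (I) the subspaces almost surely span $\mathbb R^n$, so that

$$\mu=\min_{\|e\|=1}\max_j\|P_je\|>0 .$$

In that case we also require $\varepsilon_0<\mu/m$.

Take a run in $B$, with $c\le1$ without loss of generality. Fix $k$, let $G\le1$ be the left side of (5), and put $\Delta=f(x_k)-f(x_{k+m^2})$. We may assume $G>0$. Choose $\varepsilon=2^{-l}$ in $(\varepsilon_0G/2,\varepsilon_0G]$. We claim that

$$\Delta>c\,\varepsilon^{2a}. \tag{13}$$

This gives (5) with $\gamma=1/(2a)$.

Suppose (13) fails. Then at each of the steps $k+1,\dots,k+m^2$ the decrease of $f$ and the projected gradient in (3) have size at most $\varepsilon^a$. In the two-sided cases the same holds for the projected gradient in (4). The gradients at $x_k,\dots,x_{k+m^2}$ have norm at least $\varepsilon$.

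These steps include a complete sweep $i+1,\dots,i+m$. The points $x_i,\dots,x_{i+m-1}$ form an $(\varepsilon^a,\varepsilon)$-chain for the ordering of that sweep, two-sided if the run is. In cases (II) and (III) its weight is at least $n+1$, contrary to $(*)$.

In case (I) put $i_r=k+1+r(m-1)$ for $0\le r\le m-1$. For $r\le m-2$ the steps $i_r,\dots,i_r+m$ are among those considered, and $x_{i_r},\dots,x_{i_{r+1}}$ is a two-sided chain. Its last subspace is $V_{j(i_r+m)}=V_{j(i_r)}$. By (4),

$$\|P_{j(i_r)}\,g(x_{i_r})\|\le\varepsilon^a\qquad(0\le r\le m-1). \tag{14}$$

A closed chain would have weight at least $n+1$. Hence $(*)$ and (14) force

$$\theta(x_{i_r},x_{i_{r+1}})<\varepsilon\qquad(0\le r\le m-2).$$

By (8) and (14) it follows that, for $0\le r\le m-1$,

$$\|P_{j(i_r)}\,\nu(x_{i_0})\|\le\varepsilon^{a-1}+r\varepsilon\le m\varepsilon<\mu .$$

But $j(i_r)\equiv k+1-r\pmod m$ runs through all the indices. This contradicts the definition of $\mu$ and proves (13).

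Finally, $f(x_k)$ is nonincreasing and bounded. Among the first $\lfloor K/m^2\rfloor$ disjoint groups of $m^2$ steps, one therefore has decrease $O(1/K)$. The rate follows from (5), and compactness gives a stationary accumulation point. □

### 2.4 Accumulation points

Theorem 1 brings a run close to $\Gamma$ once in every $m^2$ steps. We now show that, in the limit, it cannot leave.

**Lemma 5** *Suppose $\dim\Gamma<(n-\bar p)/2$. For almost every $D$ the following holds. Let $z_0\in\Gamma$, and let $z_1,\dots,z_{m-1}$ satisfy*

$$f(z_j)=f(z_0),\qquad z_j-z_{j-1}\in V_j,\qquad P_{j+1}g(z_j)=0\qquad(1\le j\le m-1).$$

*Assume either that $m+\min_jp_j\ge n+2$, or that $\sum_jp_j\ge n$ and $P_jg(z_j)=0$ for $1\le j\le m-1$. Then $z_1=z_0$.*

**Proof** Put $\omega_j=1$ under the first assumption and $\omega_j=p_j$ under the second. In both cases

$$\omega_1+\dots+\omega_{m-1}+p_m\ge n. \tag{15}$$

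Suppose $z_1\ne z_0$. Let $l$ be the first index in $\{1,\dots,m-1\}$ with $z_l\in\Gamma$, and put $l=m$ if there is none. By taking a countable union of events, we may work in $B$ under (7) and fix $l$, $\sigma$ and sets $\Gamma',\Gamma''\subset\Gamma\cap B$ such that:

- $z_0\in\Gamma'$, and $z_l\in\Gamma''$ if $l<m$;
- each of $\Gamma',\Gamma''$ has $O(\delta^{-s})$ distinct roundings, with $s<(n-\bar p)/2$;
- $\|z_1-z_0\|\ge\sigma$, and $\|g(z_j)\|\ge\sigma$ for $1\le j<l$;
- for $2\le j<l$, each of $\|z_j-z_{j-1}\|$ and $\theta(z_{j-1},z_j)$ is zero or at least $\sigma$.

The event that such points exist does not depend on $\delta$. We bound its probability by a positive power of $\delta$, summing over roundings as in Lemma 4. Constants may now depend on $\sigma,\Gamma',\Gamma''$.

If $l=1$, there are $O(\delta^{-2s})$ pairs $(\hat z_0,\hat z_1)$. Each requires $\operatorname{dist}(\hat z_1-\hat z_0,V_1)\le\eta$, which has probability $O(\delta^{n-p_1})$. The exponent $n-p_1-2s$ is positive.

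Let $l\ge2$. There are $O(\delta^{-s})$ choices of $\hat z_0$. For each, Lemma 2(a) leaves $O(\delta^{1-n})$ choices of $\hat z_1$. The condition on $V_1$ has probability $O(\delta^{n-p_1})$. Under the second assumption it also includes $\|P_1\nu(\hat z_1)\|\le\eta$ and has probability $O(\delta^{n-1})$. So the first step contributes a factor $O(\delta^{\omega_1-p_1})$.

For $2\le j<l$, the pair $(z_{j-1},z_j)$ is a separated $(\delta,\sigma)$-link, two-sided under the second assumption. By Lemma 3 it contributes a factor $O(\delta^{\omega_j-\kappa})$, outside an event of probability $O(\delta^\kappa)$.

If $l<m$, then $\|z_l-z_{l-1}\|\ge\sigma$ by (7). There are $O(\delta^{-s})$ choices of $\hat z_l$. For each, the conditions $\|P_l\nu(\hat z_{l-1})\|\le\eta$ and $\operatorname{dist}(\hat z_l-\hat z_{l-1},V_l)\le\eta$ have probability $O(\delta^{n-1})$. The total exponent is at least

$$-s+(1-p_1)+(n-1-s)=n-p_1-2s>0 .$$

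If $l=m$, the condition $\|P_m\nu(\hat z_{m-1})\|\le\eta$ contributes $O(\delta^{p_m})$. By (15), the total exponent is at least

$$n-p_1-s-m\kappa>\frac{n-\bar p}{2}-\frac12\ge0 .$$

Letting $\delta\to0$ completes the proof. □

**Proof of Theorem 2** Take $D$ for which Theorem 1 holds and Lemma 5 holds in every ordering. From any sequence of indices tending to infinity, extract a subsequence $k_i$, constant modulo $m$, such that $x_{k_i+r}\to z_r$ for $-m^2\le r\le m$.

Since $f(x_k)$ converges, $f$ has the same value at all the $z_r$. The projected gradients in (3), and in case (I) those in (4), vanish in the limit. By (5), $z_r\in\Gamma$ for some $r\le0$. Apply Lemma 5 successively with initial points $z_r,z_{r+1},\dots,z_0$. It gives $z_r=\dots=z_0=z_1\in\Gamma$. Hence $g(x_k)\to0$ and $x_{k+1}-x_k\to0$.

A bounded sequence whose steps tend to zero has a connected set of accumulation points [8]. If $\Gamma$ is countable, this set is a single point. □

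The hypothesis on $\Gamma$ cannot be omitted.

EXAMPLE: Let $n\ge3$ and $f(x)=\varphi(\|x\|^2)$. Here $\varphi$ is smooth, $\varphi(t)=t-1$ for $t\le2$, $\varphi\ge0$ on $[1,\infty)$, and $\varphi=0$ on $[4,\infty)$. Let $d_1,\dots,d_n$ be any basis, and let $u$ be a unit vector orthogonal to $d_1$ and $d_2$. Then $f\ge0$ on $u+\operatorname{span}(d_1,d_2)$.

For large $t$, $f$ vanishes at the four points

$$u,\qquad u+td_2,\qquad u+td_1+td_2,\qquad u+td_1 .$$

The lines through the last three in the directions $d_3,\dots,d_n$ miss the unit ball, so $f\ge0$ on them. Cyclic exact line search may therefore visit the four points periodically in this order, although $g(u)=2u\ne0$. This example, like the one in section 3.2, uses the freedom to choose among minimizers.

## 3 Extensions

### 3.1 Inexact search

**Definition 5** *Let $0<\alpha<\beta<1$ and $0<\rho\le1$. If $P_Vg(x)\neq0$, a Wolfe–Powell step in $V$ from $x$ is a vector $d\in V\setminus\{0\}$ such that*

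$$f(x+d)-f(x)\le\alpha\,g(x)\cdot d,\qquad g(x+d)\cdot d\ge\beta\,g(x)\cdot d, \tag{16}$$

$$g(x)\cdot d\le-\rho\,\|P_Vg(x)\|\,\|d\| . \tag{17}$$

*If $P_Vg(x)=0$, the step is $d=0$.*

Unlike (2), condition (17) does not restrict $V$. It holds along $-P_Vg(x)$, and for $\dim V=1$ it says only that $d$ points downhill.

**Proposition 2** *A bounded run of Wolfe–Powell steps with fixed $\alpha,\beta,\rho$ is one-sided. Hence, if $m+\min_jp_j\ge n+2$, it falls under case (III).*

**Proof** This is the classical estimate of [14, 16]. Let $L>0$ be a Lipschitz constant of $g$ on a ball containing the run. By (16) and (17),

$$L\|d\|^2\ge(g(x+d)-g(x))\cdot d\ge(1-\beta)\rho\,\|P_Vg(x)\|\,\|d\| .$$

Therefore $f(x)-f(x+d)\ge\alpha(1-\beta)\rho^2L^{-1}\|P_Vg(x)\|^2$. □

In particular, Theorem 1 holds for Wolfe–Powell line search along almost every family of $n+1$ fixed directions.

### 3.2 Variable order of the directions

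In cases (II) and (III) the order may change arbitrarily from sweep to sweep. For line search this costs one direction more than case (I). The extra direction is necessary for every $n\ge3$: with $n$ directions, the double sweep $1,\dots,n,n,\dots,1$ can fail for an open set of bases.

EXAMPLE: With subscripts denoting coordinates, put

$$Q(x)=-x_1x_2+\sum_{i\ge4}x_i^2,\qquad f(x)=\frac{x_3+Q(x)}{1+\|x\|^2}.$$

Let $e_1,\dots,e_n$ be the coordinate vectors, and take $(d_1,\dots,d_n)$ near the basis

$$(e_2-e_1,\ \ e_1,\ \ e_2+e_3-e_1,\ \ e_4,\dots,e_n). \tag{18}$$

Put $\tau=Q(d_2)/\|d_2\|^2$ and $q(x)=(1+\|x\|^2)(f(x)-\tau)$. Then $q$ is a quadratic polynomial. Its quadratic part vanishes at $d_2$. It is positive at the other $d_j$, since it equals $1$ there for the basis (18).

Consider the following $n+1$ equations for $(u,t)$, where $v=u+td_2$:

$$q(u)=0,\qquad\nabla q(u)\cdot d_1=\nabla q(u)\cdot d_2=0,\qquad\nabla q(v)\cdot d_j=0\quad(j\ge3).$$

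For the basis (18) they have the solution $u=0$, $t=1$. Their differentials there are

$$du_3,\quad du_2-du_1,\quad-du_2,\quad du_2-du_1-dt,\quad2\,du_j\ \ (j\ge4),$$

which are independent. By the implicit function theorem, every nearby basis has a nearby solution, and $\nabla q(u),\nabla q(v)\ne0$.

Now $q$ vanishes on $u+\mathbb Rd_2$. It is nonnegative on $u+\mathbb Rd_1$ and on $v+\mathbb Rd_j$ for $j\ge3$. So $u$ minimizes $f$ along $d_1,d_2$, and $v$ minimizes $f$ along $d_2,\dots,d_n$. The double sweep with exact search may alternate between $u$ and $v$ forever, and neither point is stationary.

### 3.3 Hilbert spaces

Our counting argument is finite dimensional. Since Theorem 1 holds from every starting point, however, it can be combined with successive refinement of a discretization, in the manner of [9].

Let $H_1\subset H_2\subset\cdots$ be subspaces of a real Hilbert space $H$, of finite dimension at least $2$, with dense union. Let $f$ have a locally Lipschitz gradient on $H$. Take $y_0\in H_1$ such that $\{f\le f(y_0)\}$ is bounded, and fix in advance a basis of each $H_i$. At stage $i$, apply cyclic exact line search in $H_i$, starting from $y_{i-1}$. Stop at the first point $y_i$ with $\|P_{H_i}g(y_i)\|\le1/i$.

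**Proposition 3** *If each basis avoids a certain null set, every stage is finite and every norm accumulation point of $\{y_i\}$ is stationary. If $g$ is weak-to-weak sequentially continuous, so is every weak subsequential limit.*

**Proof** Finiteness follows from Theorem 1 for the restriction of $f$ to $H_i$. For $v\in H_l$ and $i\ge l$ we have $|\langle g(y_i),v\rangle|\le\|v\|/i$. Pass to the limit and use density. □

## 4 Applications

### 4.1 Coordinate and block coordinate methods

**Corollary 1** *Let $f$ have a locally Lipschitz gradient and bounded sublevel sets. Fix a partition of the $n$ variables into at least two blocks. For almost every $n\times n$ matrix $S$, exact cyclic block coordinate descent on $y\mapsto f(Sy)$ has a stationary accumulation point, for every starting point and every choice of block minimizers. If $\Gamma$ is countable, the iterates converge to a stationary point.*

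**Proof** Almost every $S$ is invertible. The points $Sy_k$ form a bounded sequence of (Fp) whose matrices $D_j$ are the column blocks of $S$. Apply Proposition 1 and Theorems 1 and 2. □

Thus one arbitrarily small Gaussian perturbation of the axes, made before the first iteration, almost surely excludes Powell's cycling. No convexity, uniqueness or proximal term is needed.

### 4.2 Newton-like direction methods

The proof of (5) uses only the $m^2$ steps that appear in it. Groups of $m$ cyclic exact sweeps can therefore serve as spacer steps in the sense of [7]. Between such groups one may take any steps that do not increase $f$, for example along Newton or quasi-Newton directions that violate (2). Suppose that $\sum p_j\ge n$, that $D$ avoids the exceptional set, that the iterates are bounded, and that infinitely many groups are performed. Then the decrease over a group tends to zero, and (5) gives a stationary accumulation point.

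The exponent $\gamma$ produced by our proof is very small, and we do not claim that it is optimal. We also do not know whether Theorem 1 holds for objectives that are only $C^1$, or for almost every orthonormal basis, or whether $(n-\bar p)/2$ is the best bound in Theorem 2.
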